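\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[KMT approximation for the EM scheme]{Koml\'os--Major--Tusn\'ady approximation for the Euler--Maruyama scheme with decreasing step sizes}
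\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ergodic sums of the Euler--Maruyama (EM) scheme for a stochastic differential equation with Lipschitz dissipative drift and non-degenerate additive noise. The step sizes $\eta_k$ decrease to $0$, and $t_n=\eta_1+\dots+\eta_n\to\infty$. We prove that $\sum_k\eta_k^3<\infty$ is the exact condition for an almost sure Brownian approximation at the Koml\'os--Major--Tusn\'ady rate:
\begin{itemize}
\item[(i)] if $\sum_k\eta_k^3<\infty$, then for every real Borel test function of at most quadratic growth, the step-weighted sum, centred at the invariant mean, stays within $O(\log t_n)$ of a Brownian motion at time $t_n$;
\item[(ii)] under the same conditions, the unweighted sum stays within $O(\eta_n^{-1}\log t_n)$ of a Brownian motion at time $T_n=\eta_1^{-1}+\dots+\eta_n^{-1}$;
\item[(iii)] if $\sum_k\eta_k^3=\infty$, then for some compactly supported Lipschitz function both statements fail, even with $t_n^{\alpha}$, $\alpha<1/2$, in place of $\log t_n$;
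\item[(iv)] the rate in (i) is optimal for every bounded test function that is not almost everywhere constant.
\end{itemize}
For $\eta_k=k^{-\beta}$ with $1/3<\beta<1/2$, the bias of the weighted sum can grow like $n^{1-2\beta}$, and yet (i) needs no bias correction. The proof rests on a logarithmic strong approximation theorem for inhomogeneous Markov chains whose kernels converge at a square summable rate.
\end{abstract}
\maketitle

\section{Introduction}
Let $b:\R^d\to\R^d$ be Lipschitz and dissipative, and let $\sigma$ be an invertible matrix. The stochastic differential equation (SDE)
\begin{equation}\label{SDE}
\dd X_t=b(X_t)\dd t+\sigma\,\dd B_t
\end{equation}
has a unique invariant probability measure $\pi$. To compute $\pi(h)$ one runs the EM scheme
\begin{equation}\label{EM}
\theta_k=\theta_{k-1}+\eta_kb(\theta_{k-1})+\sqrt{\eta_k}\,\sigma\xi_k,\qquad \theta_0=x,
\end{equation}
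with independent $\xi_k\sim\cN(0,I_d)$, and averages $h$ along the trajectory. The errors of the step-weighted and of the unweighted average are $A_n(h)/t_n$ and $S_n(h)/n$, where
\begin{align*}
A_n(h)&\coloneqq\sum_{k=1}^n\eta_k[h(\theta_{k-1})-\pi(h)], & t_n&\coloneqq\sum_{k=1}^n\eta_k,\\
S_n(h)&\coloneqq\sum_{k=1}^n[h(\theta_{k-1})-\pi(h)], & T_n&\coloneqq\sum_{k=1}^n\eta_k^{-1}.
\end{align*}

\citet{PX25} proved a functional central limit theorem (FCLT): for Lipschitz $h$, the process $S_{\lfloor nt\rfloor}(h)/\sqrt{T_n}$ converges in law to a time-changed Brownian motion. Among their assumptions is $\sum_k\eta_k^{2-\epsilon}<\infty$. This suggests that $S_n(h)$ behaves like a Brownian motion read on the clock $T_n$. We determine how closely a whole trajectory can follow one Brownian motion, and for which step sizes.

For i.i.d.\ summands with an exponential moment, the theorem of \citet{KMT} (KMT) gives a logarithmic error. We prove that for non-increasing steps with $\eta_k\to0$ and $t_n\to\infty$, the same precision,
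\[
A_n(h)=\varsigma(h)W_{t_n}+O(\log t_n)\quad\text{a.s.},
\]
can be achieved for every real Borel $h$ of at most quadratic growth if and only if $\sum_k\eta_k^3<\infty$. Here $W$ is a Brownian motion and $\varsigma(h)^2$ is the asymptotic variance for \eqref{SDE}.

\subsection{Related work}
The weighted averages were introduced by \citet{LP02}. For $h=\cA u$, where $\cA$ is the generator and $u$ is smooth, they proved a central limit theorem (CLT) which is unbiased when $\sum_{k\le n}\eta_k^2=o(\sqrt{t_n})$. For $\eta_k=k^{-\beta}$ this means $\beta>1/3$. Later work treats path functionals \citep{PP12}, general schemes \citep{PR18} and deviation bounds \citep{HMP20}. These results, like those of \citet{PX25}, describe the law of the error. They do not provide an almost sure Brownian approximation.

The KMT theorem was extended to non-identically distributed variables by \citet{Sak84} and to vectors by \citet{Zai98}. For dependent sequences the closest result is that of \citet{MR15}. They obtain the logarithmic rate for bounded functions of a stationary geometrically ergodic Markov chain with a one-step minorization. \citet{BS22} treat cumulative processes. Both proofs use i.i.d.\ regeneration cycles. Polynomial rates are known for stationary Bernoulli shifts \citep{BLW14}, for non-stationary sequences \citep{KW20,Haf23}, and for general ergodic Markov processes in continuous time \citep{PB24}. We know of no earlier logarithmic rate for the decreasing-step scheme, or for the additive functionals of \eqref{SDE} considered here when $d\ge2$.

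For the law of a single iterate, \citet{PP23} obtain a total variation error of order $\eta_n$ when $b\in C^3$. \citet{LWX} obtain order $\eta_n$ when $\nabla b$ is Lipschitz, and $\eta_n^{1/2}$ when $b$ is Lipschitz. We need order one for Lipschitz $b$, jointly for the iterate and the additive functional.

\subsection{Contributions and approach}
Theorem \ref{ThmMain} is the strong approximation, and Theorem \ref{ThmSharp} shows that its condition and its rate are sharp. Corollary \ref{Cor} deduces a law of the iterated logarithm (LIL) and an FCLT for Borel test functions. It covers $\eta_k=k^{-\beta}$ for $1/3<\beta<1$ and contains the FCLT of \citet{PX25}.

There are three obstacles. First, the scheme regenerates only over blocks of many steps. The sum over such a block depends on both of its endpoints, so consecutive cycles are dependent. Second, the law of a cycle depends on its starting time, and thus on all earlier cycles. Third, the accumulated bias can be polynomially large, so the discretization errors cannot be added up.

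We remove the first obstacle by replacing part of each block sum by a Gaussian variable, which creates an exact regeneration. The conditional use of Sakhanenko's results goes back to \citet{BLW14}. For the second, we tune the splitting of \citet{Num78} and \citet{AN78} so that the cycle lengths are exactly i.i.d.\ geometric. For the third, we exchange the Gaussian variable at each regeneration for one with heavier tails. An error of order $\eta$ in the Laplace transform of a cycle then becomes a $\chi^2$-divergence of order $\eta^2$. The number of cycles per unit time is of order one, so the total divergence is controlled by $\sum_k\eta_k^3$. By Kakutani's theorem the discretization is absorbed in an absolutely continuous change of law. The return from cycles to real time adapts an idea of \citet{MR15}.

\subsection{Notations}
The letters $c,C$ denote positive constants that may change from line to line. In almost sure statements, the constant in $O(\cdot)$ may be random. Let $\cH$ be the set of Borel functions $h:\R^d\to\R$ such that $|h(x)|\le C_h(1+|x|^2)$ for some $C_h$. We put
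\[
V_a(x)\coloneqq e^{a|x|^2},\qquad \|f\|_a\coloneqq\sup_x|f(x)|/V_a(x).
\]
For a function $V\ge1$, a complex measure $\lambda$ and a complex kernel $K$, we write $\|\lambda\|_V=\int V\dd|\lambda|$ and $\|K\|_V=\sup_x\|K(x,\cdot)\|_V/V(x)$. For probability densities, $\chi^2(f\,|\,g)=\int(f-g)^2/g$. Brownian motions denoted by $W$ are standard and one-dimensional.

\subsection{Organization of this paper}
Section \ref{SecMain} states the results. Section \ref{SecTools} collects classical tools and three auxiliary lemmas, which are proved in Appendix \ref{App}. The two main theorems are proved in Sections \ref{SecProofMain} and \ref{SecProofSharp}. The two by-products used in Section \ref{SecProofMain} are proved in Sections \ref{SecProofCrit} and \ref{SecProofWeak}.

\section{Assumptions and main results}\label{SecMain}
\subsection{Assumptions}
\begin{assumption}\label{A1}
The matrix $\sigma$ is invertible, and there are $L,L_1,L_2>0$ such that
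\[
|b(x)-b(y)|\le L|x-y|,\qquad\langle x,b(x)\rangle\le-L_1|x|^2+L_2,\qquad x,y\in\R^d.
\]
\end{assumption}
\begin{assumption}\label{A2}
The step sizes are positive and non-increasing, $\eta_k\to0$ and $t_n\to\infty$.
\end{assumption}
Both follow from the assumptions under which \citet{PX25} prove their limit theorems. We use the following standard consequences.

The diffusion is exponentially ergodic and has positive transition densities. Its generator is $\cA=b\cdot\nabla+\frac12\sigma\sigma^\intercal:\nabla^2$. For $h\in\cH$, the Poisson equation $\cA\varphi=h-\pi(h)$ has a solution of polynomial growth in $\bigcap_{p<\infty}W^{2,p}_{\rm loc}$. The integral $\int_0^t[h(X_s)-\pi(h)]\dd s$ satisfies the CLT with variance
\[
\varsigma(h)^2\coloneqq\pi(|\sigma^\intercal\nabla\varphi|^2);
\]
see \citet{Bha82} and \citet{PV01}. In particular $\varsigma(h)>0$ unless $h$ is a.e.\ constant. For the scheme, all moments of $\theta_k$ are bounded uniformly in $k$, and by \citet{LP02},
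\begin{equation}\label{LLN}
A_n(w)=o(t_n)\quad\text{a.s., for every bounded continuous }w.
\end{equation}

\subsection{The main results}
\begin{theorem}\label{ThmMain}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that
\begin{equation}\label{cube}
\sum_{k=1}^\infty\eta_k^3<\infty.
\end{equation}
Let $h\in\cH$. On an extension of the probability space there are Brownian motions $W$ and $\widetilde W$ such that, almost surely as $n\to\infty$,
\begin{align}
A_n(h)&=\varsigma(h)W_{t_n}+O(\log t_n),\label{KMTA}\\
S_n(h)&=\varsigma(h)\widetilde W_{T_n}+O(\eta_n^{-1}\log t_n).\label{KMTS}
\end{align}
\end{theorem}

\begin{theorem}\label{ThmSharp}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Let $W$ be any Brownian motion on the same probability space as the scheme.

\noindent{\rm(a)} There is a compactly supported Lipschitz function $h_0$, depending only on $b$ and $\sigma$, with the following property. If \eqref{cube} fails, then for all $\alpha<1/2$ and $\varsigma\ge0$ the events
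\[
\{A_n(h_0)-\varsigma W_{t_n}=O(t_n^\alpha)\}\quad\text{and}\quad\{S_n(h_0)-\varsigma W_{T_n}=O(\eta_n^{-1}t_n^\alpha)\}
\]
have probability zero.

\noindent{\rm(b)} If $h$ is bounded, Borel and not a.e.\ constant, then
\[
\limsup_{n\to\infty}\frac{|A_n(h)-\varsigma(h)W_{t_n}|}{\log t_n}>0\quad\text{a.s.}
\]
If moreover $\eta_k\asymp k^{-\beta}$ with $0<\beta<1$, the same holds with numerator $\eta_n|S_n(h)-\varsigma(h)W_{T_n}|$.
\end{theorem}

Thus, if an error $O(t_n^\alpha)$ with $\alpha<1/2$ is attainable in \eqref{KMTA} for the single function $h_0$, then the error $O(\log t_n)$ is attainable for every $h\in\cH$.

\begin{remark}\label{RemBias}
If \eqref{cube} holds and $\sum_k\eta_k^2=\infty$, then $\E A_n(h_0)\sim-\mathfrak m\sum_{k\le n}\eta_k^2$ for a constant $\mathfrak m>0$; see Section \ref{SecProofSharp}. For $\eta_k=k^{-\beta}$ with $1/3<\beta<1/2$, this is of order $n^{1-2\beta}$. So \eqref{KMTA} cannot in general be strengthened to a bound in $L^1$.
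\end{remark}

\begin{corollary}\label{Cor}
In the setting of Theorem \ref{ThmMain}, assume also that $\log t_n=o(\eta_n\sqrt{T_n})$. Then
\[
\limsup_{n\to\infty}\frac{\pm S_n(h)}{\sqrt{2T_n\log\log T_n}}=\varsigma(h)\quad\text{a.s.}
\]
If in addition $T_{\lfloor nt\rfloor}/T_n\to a(t)$ on $[0,1]$ with $a$ continuous, then $S_{\lfloor nt\rfloor}(h)/\sqrt{T_n}$ converges in law to $\varsigma(h)W_{a(t)}$ in $D[0,1]$.
\end{corollary}

\noindent\underline{\bf Two examples.} For $\eta_k=k^{-\beta}$ with $0<\beta<1$, condition \eqref{cube} reads $\beta>1/3$. In that range
\[
\frac1{\sqrt{T_n}}\max_{k\le n}\big|S_k(h)-\varsigma(h)\widetilde W_{T_k}\big|=O\big(n^{-(1-\beta)/2}\log n\big)\quad\text{a.s.}
\]
For $\eta_k=\log(k+2)/(k+2)$, the same quantity is $O(\log\log n/\sqrt{\log n})$. Corollary \ref{Cor} applies in both cases.

\subsection{By-products of independent interest}
The first by-product is a criterion for general inhomogeneous chains. Let $E$ be a Polish space, and let $K_j(x;\dd y,\dd s)$, $j\in\{1,2,\dots,\infty\}$, be probability kernels from $E$ to $E\times\R$. Consider a process in which, given the past, $(Y_j,\zeta_j)$ has law $K_j(Y_{j-1};\cdot)$. For complex $z$ put
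\[
K_j^z(x,\dd y)\coloneqq\int_\R e^{zs}K_j(x;\dd y,\dd s).
\]
In particular $K_j^0$ is the transition kernel of $Y$.

\begin{theorem}\label{ThmCrit}
Assume that there are a Borel function $V:E\to[1,\infty)$, a probability measure $\nu$ and constants $C_0,\kappa_0,q>0$ such that the following hold for all $j\le\infty$.
\begin{itemize}
\item[(C1)] $K_j^0V\le\frac12V+C_0$ and $\int V(y)e^{\kappa_0|s|}K_j(x;\dd y,\dd s)\le C_0V(x)$.
\item[(C2)] For each $r$ there is $\varepsilon_r>0$, independent of $j$, such that $K_j(x;\cdot\times[-\varepsilon_r^{-1},\varepsilon_r^{-1}])\ge\varepsilon_r\nu$ whenever $V(x)\le r$.
\item[(C3)] Under $\nu(\dd x)K_\infty(x;\dd y,\dd s)$, the variable $s$ is not a.s.\ a function of $(x,y)$.
\item[(C4)] $\|K_j^z-K_\infty^z\|_V\le\delta_j(1+|z|)^q$ for $|\re z|\le\kappa_0$, where $\sum_j\delta_j^2<\infty$.
\end{itemize}
Then, for any law of $Y_0$, there is a Brownian motion $W$ on an extended space such that
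\[
\zeta_1+\dots+\zeta_n=\mu n+\varsigma W_n+O(\log n)\quad\text{a.s.}
\]
Here $\mu$ and $\varsigma^2>0$ are the mean and variance in the CLT for the homogeneous chain with kernel $K_\infty$.
\end{theorem}

The second by-product supplies (C4). For $h\in\cH$ define
\[
P_t^zf(x)\coloneqq\E_x\big[e^{z\int_0^th(X_s)\dd s}f(X_t)\big],\qquad
Q_\eta^zf(x)\coloneqq e^{z\eta h(x)}\,\E f\big(x+\eta b(x)+\sigma B_\eta\big).
\]

\begin{theorem}\label{ThmWeak}
Suppose that Assumption \ref{A1} holds and let $h\in\cH$. Let $a_0,\kappa_0,\eta^*$ be the constants of Lemma \ref{LemLyap}, and put $V=V_{a_0/4}$. There are $C,q>0$ such that, whenever $\eta^*\ge\bar\eta\ge\eta_1\ge\dots\ge\eta_n>0$ and $|\eta_1+\dots+\eta_n-1|\le\bar\eta$,
\[
\big\|Q^z_{\eta_1}\cdots Q^z_{\eta_n}-P_1^z\big\|_V\le C\bar\eta\,(1+|z|)^q,\qquad|\re z|\le\kappa_0.
\]
\end{theorem}

\begin{remark}\label{RemDiff}
The proof of Theorem \ref{ThmMain}, with all kernels equal to $K_\infty$, also gives the KMT approximation for the diffusion. Under Assumption \ref{A1} and for $h\in\cH$, one has $\int_0^t[h(X_s)-\pi(h)]\dd s=\varsigma(h)W_t+O(\log t)$ a.s.\ on an extended space.
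\end{remark}

\subsection{Discussion of two boundary cases}
Let $\eta_k=(k\log(k+1))^{-1/3}$. Then $\sum_{k\le n}\eta_k^2=o(\sqrt{t_n})$, so the CLT of \citet{LP02} is unbiased. However, \eqref{cube} fails, and Theorem \ref{ThmSharp}(a) applies. The thresholds for the CLT and for the KMT approximation are therefore different.

Let $\eta_k=1/k$. Then \eqref{KMTA} approximates a sum of size $\sqrt{\log n}$ with error $O(\log\log n)$. The error term in \eqref{KMTS} is larger than $\sqrt{T_n}$. Our results thus give no information on the limit law of $S_n(h)/\sqrt{T_n}$ in this critical case, which \citet{PX25} pose as a problem.

\section{Coupling tools and auxiliary lemmas}\label{SecTools}
\subsection{Classical coupling theorems}
For random sequences $Z,Z'$ in $\R^m$, write $Z\approx Z'$ if they have a coupling in which $Z_n-Z_n'=O(\log n)$ a.s. Couplings can be glued along a common marginal. Hence $\approx$ is transitive, and each coupling can be realized on an extension of the original space. We use four known results.
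\begin{itemize}
\item[(T1)] If $Z,Z'$ are random walks in $\R^m$ whose i.i.d.\ increments have the same mean, the same covariance and an exponential moment, then $Z\approx Z'$ \citep{KMT,Zai98}.
\item[(T2)] Let $Z$ be the partial sums of independent, uniformly bounded real variables, and $Z'$ those of independent Gaussian variables with the same means and variances. Then $Z\approx Z'$ \citep{Sak84}.
\item[(T3)] If $f_i,g_i$ are positive probability densities and $\sum_i\chi^2(f_i\,|\,g_i)<\infty$, then the product measures $\bigotimes_if_i$ and $\bigotimes_ig_i$ are equivalent \citep{Kak48}.
\item[(T4)] Two random sequences in a Polish space whose laws agree on the tail $\sigma$-field can be coupled so that they coincide from an a.s.\ finite index on (\citealp{Gol79}; \citealp[Chapter 4]{Tho00}).
\end{itemize}
By Kolmogorov's zero--one law, (T4) applies when one sequence is i.i.d.\ and the law of the other is absolutely continuous with respect to it. We apply (T2) to conditional laws. The admissible couplings form a Borel set, so they can be selected measurably by the Jankov--von Neumann theorem.

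\subsection{Estimates for the SDE and the scheme}
In the next three lemmas, Assumption \ref{A1} holds and $h\in\cH$ is fixed.

\begin{lemma}\label{LemLyap}
There are $a_0,\kappa_0,C>0$ and $\eta^*\in(0,1/4]$ with the following property. Put $a_1=\frac14a_0e^{-2L_1}$. For $a\in[a_1,a_0]$, $t\le2$, and any steps $\eta_1,\dots,\eta_n\le\eta^*$ with sum $t$,
\[
\E_x\Big[e^{2\kappa_0\sum_k\eta_k|h(\theta_{k-1})|}V_a(\theta_n)\Big]+\E_x\Big[e^{2\kappa_0\int_0^t|h(X_s)|\dd s}V_a(X_t)\Big]\le CV_{ae^{-L_1t}}(x).
\]
\end{lemma}

\begin{lemma}\label{LemMinor}
Let $\nu$ be the uniform law on the unit ball.

\noindent{\rm(a)} Let $(Y,\zeta)$ be either $(X_t,\int_0^th(X_s)\dd s)$, or $(\theta_n,\sum_{k\le n}\eta_kh(\theta_{k-1}))$ for arbitrary steps with sum $t$. For each $r$ there is $\varepsilon>0$ such that $\mathbb P_x(Y\in\cdot\,,\,|\zeta|\le\varepsilon^{-1})\ge\varepsilon\nu$ for all $|x|\le r$ and $t\in[1/2,2]$.

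\noindent{\rm(b)} If $h$ is not a.e.\ constant and $X_0\sim\nu$, then $\int_0^1h(X_s)\dd s$ is not a.s.\ a function of $(X_0,X_1)$.
\end{lemma}

Let $H_tf(x)=\E f(x+\sigma B_t)$, and put
\begin{equation}\label{defB}
\cB f\coloneqq b\cdot\nabla f+zhf=\dv(bf)+(zh-\dv b)f.
\end{equation}

\begin{lemma}\label{LemAnalytic}
For each $\epsilon>0$ there are $t_*,C>0$ such that the following holds for $a\in[0,a_0]$ and $|\re z|\le\kappa_0$. Put $t_z=t_*/(1+|z|)$. The maps $t\mapsto P_t^zf(x)$ and $t\mapsto\nabla P_t^zf(x)$ extend holomorphically to the sector $\{|\arg w|<\pi/4,\ 0<|w|<2t_z\}$, where
\[
\|P_w^zf\|_{a+\epsilon}+|w|^{1/2}\|\nabla P_w^zf\|_{a+\epsilon}+|w|^{1/2}\|P_w^z\nabla f\|_{a+\epsilon}\le C\|f\|_a.
\]
In the last term on the left, $f$ is assumed locally Lipschitz with $\|\nabla f\|_{a_0}<\infty$. For $0<t\le t_z$,
\begin{equation}\label{Duhamel}
P_t^z-H_t=\int_0^tP_s^z\cB H_{t-s}\dd s=\int_0^tH_s\cB P^z_{t-s}\dd s.
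\end{equation}
\end{lemma}

\section{Proof of Theorem \ref{ThmMain} (strong approximation)}\label{SecProofMain}
\begin{proof}[Proof of Theorem \ref{ThmMain}]
If $h$ is a.e.\ constant, both sums are a.s.\ bounded, because $\theta_k$ has a density for $k\ge1$. So assume that it is not.

Put $n_j=\min\{k:t_k\ge j\}$ and $\bar\eta_j=\eta_{n_{j-1}}$. Consider only $j$ so large that $\bar\eta_{j-1}\le\eta^*$. Discarding the earlier steps changes $A_n(h)$ by $O(1)$. Define
\[
Y_j=\theta_{n_j},\qquad\zeta_j=\sum_{n_{j-1}<k\le n_j}\eta_kh(\theta_{k-1}).
\]
Let $K_j$ be the kernel of $(Y_j,\zeta_j)$ given $Y_{j-1}$, and $K_\infty$ that of $(X_1,\int_0^1h(X_s)\dd s)$ given $X_0$. The steps in block $j$ are at most $\bar\eta_j$, and their sum differs from $1$ by at most $\bar\eta_j$. Take $V=V_{a_0/4}$.

\underline{Verification of (C1)--(C4):} Lemma \ref{LemLyap} bounds both integrals in (C1) by $CV^{\exp(-L_1/2)}$, which gives (C1). Lemma \ref{LemMinor} gives (C2) and (C3). Theorem \ref{ThmWeak} gives the inequality in (C4) with $\delta_j=C\bar\eta_j$. The steps in block $j-1$ are at least $\bar\eta_j$ and have sum at least $1/2$. Hence
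\[
\bar\eta_j^2\le2\sum_{n_{j-2}<k\le n_{j-1}}\eta_k^3,
\]
and $\sum_j\delta_j^2<\infty$ by \eqref{cube}.

\underline{Proof of \eqref{KMTA}:} By the CLT for the diffusion, the constants in Theorem \ref{ThmCrit} are $\mu=\pi(h)$ and $\varsigma=\varsigma(h)$. Thus $A_{n_j}(h)=\varsigma(h)W_j+O(\log j)$. Conditionally on the first state, $\E V(Y_j)$ is bounded by (C1). By Lemma \ref{LemLyap} and the Borel--Cantelli lemma, the sum of $\eta_k|h(\theta_{k-1})|$ over block $j$ is $O(\log j)$. So is the oscillation of $W$ on $[j-2,j+2]$. This proves \eqref{KMTA}.

\underline{Proof of \eqref{KMTS}:} The variables $(W_{t_k}-W_{t_{k-1}})/\eta_k$ are independent with laws $\cN(0,\eta_k^{-1})$. Their partial sums can therefore be written as $\widetilde W_{T_n}$. Put $e_n=A_n(h)-\varsigma W_{t_n}$. Summation by parts and the monotonicity of the steps give
\begin{equation}\label{Abel}
\big|S_n(h)-\varsigma\widetilde W_{T_n}\big|=\Big|\sum_{k=1}^n\frac{e_k-e_{k-1}}{\eta_k}\Big|\le\frac2{\eta_n}\max_{k\le n}|e_k|.
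\end{equation}
This proves \eqref{KMTS}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
By \eqref{KMTS}, $\max_{k\le n}|S_k(h)-\varsigma(h)\widetilde W_{T_k}|=o(\sqrt{T_n})$ a.s. Also $T_n-T_{n-1}=o(\sqrt{T_n})$, so $T_n/T_{n-1}\to1$ and the Brownian LIL holds along $(T_n)$. For the FCLT, the monotone functions $T_{\lfloor nt\rfloor}/T_n$ converge uniformly because $a$ is continuous. It remains to note that $s\mapsto\widetilde W_{sT_n}/\sqrt{T_n}$ is a Brownian motion.
\end{proof}

\section{Proof of Theorem \ref{ThmSharp} (sharpness)}\label{SecProofSharp}
\begin{proof}[Proof of Theorem \ref{ThmSharp}]
\underline{Choice of $h_0$:} Let $\cA_x=b(x)\cdot\nabla+\frac12\sigma\sigma^\intercal:\nabla^2$ be the generator with drift frozen at $x$. For $u\in C_c^\infty(\R^d)$ put $w(x)=\frac12(\cA_x^2u)(x)$. Taylor's formula in $\eta$ gives
\[
Q^0_\eta u(x)=u(x)+\eta\cA u(x)+\eta^2w(x)+O\big(\eta^3(1+|x|^3)\big).
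\]
The function $w$ involves only derivatives of $u$ of orders two to four, and it equals $|b|^2$ for $u(x)=|x|^2$. Take $u(x)=|x|^2\phi(x/R)$, where $\phi\in C_c^\infty$ equals $1$ near $0$. These derivatives are bounded uniformly in $R\ge1$, so $\pi(w)\to\pi(|b|^2)>0$ as $R\to\infty$. Fix $R$ such that $\mathfrak m\coloneqq\pi(w)>0$, and set $h_0=\cA u$. This function is Lipschitz and compactly supported, and $\pi(h_0)=0$. We have
\begin{equation}\label{onestep}
u(\theta_k)-u(\theta_{k-1})=\eta_kh_0(\theta_{k-1})+\eta_k^2w(\theta_{k-1})+M_k+r_k,
\end{equation}
where the $M_k$ are martingale differences, $\E M_k^2\le C\eta_k$ and $\E|r_k|\le C\eta_k^3$.

\underline{Proof of (a):} Suppose that $\Gamma_n\coloneqq\sum_{k\le n}\eta_k^3\to\infty$. Multiply \eqref{onestep} by $\eta_k$ and sum over $k\le n$. The left side stays bounded, by summation by parts. The martingale has variance $O(\Gamma_n)$, and the remainders contribute $o(\Gamma_n)$ in $L^1$. By \eqref{LLN} and summation by parts with the non-increasing weights $\eta_k^2$, we have $\sum_{k\le n}\eta_k^3w(\theta_{k-1})\sim\mathfrak m\Gamma_n$ a.s. Therefore
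\begin{equation}\label{test}
\frac1{\Gamma_n}\sum_{k=1}^n\eta_k^2h_0(\theta_{k-1})\to-\mathfrak m\quad\text{in probability.}
\end{equation}

We may assume $\alpha>0$. Put $e_n=S_n(h_0)-\varsigma W_{T_n}$, and let $\Omega_0$ be the event that $e_n=O(\eta_n^{-1}t_n^\alpha)$. The sum in \eqref{test} equals
\[
\varsigma\sum_{k\le n}\eta_k^2(W_{T_k}-W_{T_{k-1}})+\sum_{k\le n}\eta_k^2(e_k-e_{k-1}).
\]
The first term is centred with variance $\varsigma^2\Gamma_n$. On $\Omega_0$, summation by parts bounds the second by a random constant times
\[
\eta_nt_n^\alpha+\sum_{k<n}(\eta_k-\eta_{k+1})t_k^\alpha=\sum_{k\le n}\eta_k(t_k^\alpha-t_{k-1}^\alpha)\le\eta_1^{1+\alpha}+\Gamma_n^{1/2}\Big(\int_{t_1}^\infty s^{2\alpha-2}\dd s\Big)^{1/2}.
\]
Hence the left side of \eqref{test} tends to $0$ in probability on $\Omega_0$, which forces $\mathbb P(\Omega_0)=0$. The statement for $A_n(h_0)$ follows from this one by \eqref{Abel}.

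Summing \eqref{onestep} without the factor $\eta_k$ and taking expectations proves Remark \ref{RemBias} in the same way.

\underline{Proof of (b):} We use windows of logarithmic length, as in \citet{ER70}. Let $|h-\pi(h)|\le M$ and $\epsilon>0$. Put $k_1=1$, and let $k_{i+1}$ be the first index with $t_{k_{i+1}}>t_{k_i}+\epsilon\log i$. Then $t_{k_{i+1}}-t_{k_i}\sim\epsilon\log i$ and $\log t_{k_i}\sim\log i$.

The normalized increments of $W$ over these windows are i.i.d.\ standard Gaussian, so they exceed $\sqrt{\log i}$ infinitely often. On such a window $\varsigma(h)W$ increases by at least $\varsigma(h)\sqrt\epsilon\log i$, while $A(h)$ changes by at most $(M\epsilon+o(1))\log i$. Choosing $\epsilon$ small proves the first claim.

If $\eta_k\asymp k^{-\beta}$, then for large $i$ the steps in window $i$ are comparable to $\eta_{k_i}$, with constants independent of $\epsilon$. Over this window $T$ increases by at least $c\epsilon\eta_{k_i}^{-2}\log i$, and $S(h)$ changes by at most $C\epsilon\eta_{k_i}^{-1}\log i$. The same argument applies.
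\end{proof}

\section{Proof of Theorem \ref{ThmCrit} (the criterion)}\label{SecProofCrit}
\subsection{Creating a Gaussian component}
Let $\omega\in C_c^\infty(\R;[0,1])$. For $j\le\infty$, disintegrate
\[
\omega(s)K_j(x;\dd y,\dd s)=N_j(x,\dd y)\Lambda_j(x,y;\dd s),
\]
where $\Lambda_j(x,y;\cdot)$ is a probability measure on the support of $\omega$. Let $m_j(x,y)$ and $v_j(x,y)$ be its mean and variance. Both are uniformly bounded. By (C3), if $\omega=1$ on a large enough interval and $r_0$ is large enough, then
\[
I_j\coloneqq\int_{\{V\le r_0\}}\nu(\dd x)\int_{\{V\le r_0\}}v_j(x,y)N_j(x,\dd y)
\]
satisfies $I_\infty>0$. Fix such $\omega$ and $r_0$, and define
\[
\widetilde K_j(x;\dd y,\dd s)\coloneqq(1-\omega(s))K_j(x;\dd y,\dd s)+N_j(x,\dd y)\,\cN\big(m_j(x,y),v_j(x,y)\big)(\dd s).
\]

\begin{lemma}\label{LemGauss}
The partial sums $\Sigma$ and $\widetilde\Sigma$ of the increments of the chains with kernels $K_j$ and $\widetilde K_j$ satisfy $\Sigma\approx\widetilde\Sigma$. The kernels $\widetilde K_j$ satisfy {\rm(C1)}, {\rm(C2)} and {\rm(C4)} with modified constants. Moreover, there are $v_0,c_0>0$ and $j_0$ such that, for $j_0<j\le\infty$,
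\begin{equation}\label{good}
\iint1_{\{v_j(x,y)\ge2v_0,\ V(y)\le r_0\}}\,\nu(\dd x)N_j(x,\dd y)\ge c_0.
\end{equation}
\end{lemma}
\begin{proof}
Mark step $j$ of the original chain with probability $\omega(\zeta_j)$. Condition on all states, all marks and all unmarked increments. The marked increments are then independent and uniformly bounded, with laws $\Lambda_j(Y_{j-1},Y_j;\cdot)$. Replacing them by Gaussian variables through (T2) produces the chain with kernels $\widetilde K_j$. This proves $\Sigma\approx\widetilde\Sigma$. Conditions (C1) and (C2) persist because $\widetilde K_j^0=K_j^0$ and $m_j,v_j$ are bounded.

For (C4), let $\psi\in C_c^\infty(\R)$ and write $\psi(s)=\int e^{ius}\check\psi(u)\dd u$ with $\check\psi$ rapidly decreasing. Then $(\psi K_j)^z=\int K_j^{z+iu}\check\psi(u)\dd u$, so that
\begin{equation}\label{Fourier}
\|(\psi K_j)^z-(\psi K_\infty)^z\|_V\le C_\psi\delta_j(1+|z|)^q,\qquad|\re z|\le\kappa_0.
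\end{equation}
The choice $\psi=\omega$ handles the first part of $\widetilde K_j$.

For the second part, consider the convex cone of moment vectors $(M_0,M_1,M_2)$ of positive measures on the support of $\omega$. Put $m=M_1/M_0$ and $v=M_2/M_0-m^2\ge0$. The functions
\[
M_0e^{zm+z^2v/2}\qquad\text{and}\qquad M_0v
\]
are homogeneous of degree one. Since $\re z^2\le\kappa_0^2$, their gradients on the cone are bounded by $C(1+|z|)^2$ and $C$, respectively. So they are Lipschitz with these constants.

Fix $x$. Apply this to the densities, with respect to $N_j(x,\cdot)+N_\infty(x,\cdot)$, of the measures $\int s^l\omega(s)K_j(x;\dd y,\dd s)$, $l=0,1,2$, and of their analogues for $K_\infty$. By \eqref{Fourier} with $z=0$, corresponding measures differ by at most $C\delta_jV(x)$ in $\|\cdot\|_V$. The first function now gives (C4) for $\widetilde K_j$. The second gives $I_j\to I_\infty>0$, and \eqref{good} follows because $v_j$ is bounded.
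\end{proof}

Group the steps after $j_0$ in threes. Let $J_j$, $j\le\infty$, be the resulting three-step kernels of the modified chain, in which the three increments are added. They satisfy (C1) and (C4) with new constants, which we still call $C_0$, $q$ and $\delta_j$. Conditions (C1) and (C2) imply $\nu(V)<\infty$, and we take $C_0\ge\nu(V)$. Put
\[
D\coloneqq\{V\le40C_0\},\qquad\gamma\coloneqq\cN(0,v_0).
\]
We claim that there is $\varepsilon>0$ with
\begin{equation}\label{atom}
J_j(x;\dd y,\dd s)\ge\varepsilon1_D(x)\nu(\dd y)\gamma(\dd s),\qquad j\le\infty.
\end{equation}
To see this, keep the part of the first step given by (C2), the Gaussian part of the second step on the set in \eqref{good}, and the part of the third step given by (C2). The final state then has a law that dominates $c\nu$. Given all variables except the middle increment, the total increment is Gaussian, with bounded mean and with variance in $[2v_0,C]$. Every such law dominates $c\gamma$. This proves \eqref{atom}.

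By (C1) and the Borel--Cantelli lemma, the $n$-th increment of the modified chain is $O(\log n)$ a.s. It therefore suffices to prove the theorem for the chain with kernels $J_j$. From now on $(Y_j,\zeta_j)$ denotes this chain, and $\Sigma_n=\zeta_1+\dots+\zeta_n$.

\subsection{Regeneration at geometric times}
By (C1), \eqref{atom} and Harris' theorem \citep{HM11}, there is $\rho_0<1$ such that
\begin{equation}\label{Harris}
\|\lambda(J_\infty^0)^m\|_V\le C\rho_0^m\|\lambda\|_V\qquad\text{whenever }\lambda(E)=0.
\end{equation}
Fix $p=\min\{\varepsilon/2,\,1-\rho_0,\,1/10\}$. For a starting time $\tau$, define
\[
\lambda_0=\nu,\qquad\lambda_m=\lambda_{m-1}J^0_{\tau+m}-p(1-p)^{m-1}\nu,
\]
\[
\alpha_m=\frac{p(1-p)^{m-1}}{\lambda_{m-1}(D)},\qquad R_m=J_{\tau+m}-\alpha_m1_D\otimes\nu\otimes\gamma.
\]
The mass of $\lambda_m$ is $(1-p)^m$. We check by induction that
\begin{equation}\label{lambda}
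\lambda_m\ge0,\qquad\lambda_m(V)\le4C_0(1-p)^m,\qquad\lambda_m(D)\ge\tfrac12(1-p)^m.
\end{equation}
The third inequality follows from the first two by Markov's inequality. If \eqref{lambda} holds for $m-1$, then $p\le\alpha_m\le2p\le\varepsilon$. Hence $R_m\ge0$ and $\lambda_m=\lambda_{m-1}R_m^0\ge0$. Finally, (C1) gives $\lambda_m(V)\le3C_0(1-p)^{m-1}\le4C_0(1-p)^m$.

We now split the chain. Suppose that the last regeneration occurred at time $\tau$. At step $\tau+m$, from the state $x$, we regenerate with probability $\alpha_m1_D(x)$ and draw $(Y,\zeta)$ from $\nu\otimes\gamma$. Otherwise we draw it from the normalized kernel $R_m$. This does not change the law of $(Y_j,\zeta_j)$. Before the first regeneration $\tau_0$ we use the probability $p1_D(x)$. By (C1) the set $D$ is visited infinitely often, so $\tau_0<\infty$ a.s.

Let $\tau_0<\tau_1<\cdots$ be the regeneration times, and put
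\[
\ell_i=\tau_i-\tau_{i-1},\qquad G_i=\zeta_{\tau_i},\qquad U_i=\Sigma_{\tau_i}-\Sigma_{\tau_{i-1}}-G_i.
\]
Whatever its starting time, a cycle has length $m$ with probability $\alpha_m\lambda_{m-1}(D)=p(1-p)^{m-1}$. Thus the $\ell_i$ are i.i.d.\ geometric and independent of $\tau_0$. The $G_i$ are i.i.d.\ with law $\gamma$, and independent of $\tau_0$ and of all $\ell_i,U_i$. Given $\tau_0$ and all lengths, the $U_i$ are independent with laws $\mu_{\tau_{i-1},\ell_i}$, where
\begin{equation}\label{Laplace}
\int e^{zs}\mu_{\tau,m}(\dd s)=\frac{\nu R_1^z\cdots R_{m-1}^z1_D}{\lambda_{m-1}(D)}.
\end{equation}
We write $\bar\lambda_m,\bar\alpha_m,\bar R_m,\bar\mu_m$ for the same objects when all kernels equal $J_\infty$.

\begin{lemma}\label{LemCycle}
Put $\vartheta=(1-0.8p)/(1-p)$ and $\Delta=\delta_{\tau+1}+\dots+\delta_{\tau+m}$. For every sufficiently small $\kappa>0$ there is $C$ such that, for all $\tau$, $m$ and $|\re z|\le\kappa$,
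\[
\int e^{\kappa|s|}\bar\mu_m(\dd s)\le C\vartheta^m,\qquad\Big|\int e^{zs}(\mu_{\tau,m}-\bar\mu_m)(\dd s)\Big|\le Cm\Delta\vartheta^m(1+|z|)^q.
\]
Moreover, $\sup_i\E\exp\big(\kappa\sum_{\tau_{i-1}<j\le\tau_i}|\zeta_j|\big)<\infty$, and likewise for the homogeneous chain.
\end{lemma}
\begin{proof}
Let $F=pV/(10C_0)$. Since $\alpha_m\ge p$, condition (C1) gives
\[
R_m^0(1+F)\le1+\tfrac12F+0.1p-p1_D\le(1-0.9p)(1+F).
\]
The last step is immediate on $D$, and outside $D$ it follows from $F\ge4p$ and $p\le1/10$. We also have $e^{\kappa|s|}-1\le(\kappa/\kappa_0)e^{\kappa_0|s|}$ for $\kappa\le\kappa_0$. So for small $\kappa$, the second part of (C1) yields
\begin{equation}\label{contract}
\int(1+F(y))e^{\kappa|s|}R_m(x;\dd y,\dd s)\le(1-0.8p)(1+F(x)).
\end{equation}
The same holds for $\bar R_m$. As $1+F\asymp V$, any product of $l$ kernels of the form $R^z_i$ or $\bar R_i^z$ has norm at most $C(1-0.8p)^l$. Iterating \eqref{contract} proves the first and the last assertion.

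Next, for $l\le m$,
\[
\lambda_l-\bar\lambda_l=\sum_{i=1}^l\lambda_{i-1}(J^0_{\tau+i}-J_\infty^0)(J_\infty^0)^{l-i}.
\]
By (C4), \eqref{Harris}, \eqref{lambda} and $\rho_0\le1-p$, its norm is at most $C\Delta(1-p)^l$. Hence
\[
|\lambda_{l-1}(D)/\bar\lambda_{l-1}(D)-1|+|\alpha_l-\bar\alpha_l|\le C\Delta,\qquad\|R_l^z-\bar R_l^z\|_V\le C\Delta(1+|z|)^q.
\]
Replacing the factors in \eqref{Laplace} one at a time gives the second assertion.
\end{proof}

\subsection{Absorbing the inhomogeneity}
Fix $\kappa$ as in Lemma \ref{LemCycle}, so small that $\epsilon\coloneqq v_0\kappa^2/4\le1$. Let $g$ be the density of
\[
\cN(0,v_0/2)*\Big[(1-\epsilon)\delta_0+\epsilon\,\frac\kappa2e^{-\kappa|s|}\dd s\Big].
\]
It has mean $0$ and variance $v_0$, and
\begin{equation}\label{g}
g(s)\ge ce^{-\kappa|s|},\qquad\Big|\int e^{(\pm\kappa/2+iu)s}g(s)\dd s\Big|\le Ce^{-v_0u^2/4},\qquad s,u\in\R.
\end{equation}
Let $G_i'$ be i.i.d.\ with density $g$, independent of $\tau_0$ and of all $\ell_i,U_i$. Applying (T1) to the sums of the $G_i$ and of the $G_i'$ gives
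\begin{equation}\label{ZZ}
Z_k\coloneqq\sum_{i=1}^k(\ell_i,U_i+G_i)\ \approx\ Z_k'\coloneqq\sum_{i=1}^k(\ell_i,U_i+G_i').
\end{equation}

By \eqref{g}, Jensen's inequality and Lemma \ref{LemCycle},
\[
(\bar\mu_m*g)(s)\ge ce^{-\kappa|s|}\int e^{-\kappa|s'|}\bar\mu_m(\dd s')\ge c\,\vartheta^{-m}e^{-\kappa|s|}.
\]
Plancherel's identity on the lines $\re z=\pm\kappa/2$, together with \eqref{g} and Lemma \ref{LemCycle}, gives
\[
\int|(\mu_{\tau,m}-\bar\mu_m)*g|^2(s)\,e^{\kappa|s|}\dd s\le Cm^2\Delta^2\vartheta^{2m}\int(1+|u|)^{2q}e^{-v_0u^2/2}\dd u.
\]
Consequently
\[
\chi^2_{\tau,m}\coloneqq\chi^2(\mu_{\tau,m}*g\,|\,\bar\mu_m*g)\le Cm^3\vartheta^{3m}\sum_{l=1}^m\delta_{\tau+l}^2.
\]
Since $p\le1/10$, we have $(1-p)\vartheta^3=(1-0.8p)^3/(1-p)^2<1$. The length $\ell_i$ is independent of $\tau_{i-1}$, and at most one cycle starts at any given time. Therefore
\[
\E\sum_{i\ge1}\chi^2_{\tau_{i-1},\ell_i}\le\sum_{\tau}\sum_{m}p(1-p)^{m-1}\chi^2_{\tau,m}\le C\sum_mm^4\big[(1-p)\vartheta^3\big]^m\sum_j\delta_j^2<\infty.
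\]

Let $\bar Z$ be the planar random walk whose i.i.d.\ increments have law $p(1-p)^{m-1}(\bar\mu_m*g)(s)\dd s$ in $(m,s)$. Apply (T3) conditionally on $\tau_0$ and the lengths. It shows that the law of the increment sequence of $Z'$ is absolutely continuous with respect to that of $\bar Z$. By (T4), the two increment sequences can be coupled so that they eventually coincide. With \eqref{ZZ} we obtain
\begin{equation}\label{ZbarZ}
Z\approx\bar Z.
\end{equation}

\subsection{Proof of Theorem \ref{ThmCrit}}
\begin{proof}
By Lemma \ref{LemCycle}, an increment of $\bar Z$ has an exponential moment. Linear regression on its first coordinate $\ell$ gives constants $\beta_1,\beta_2$ and $\beta_3\ge\sqrt{v_0}$ such that
\[
(\ell,\ \beta_1\ell+\beta_2+\beta_3N)
\]
has the same mean and covariance, where $N\sim\cN(0,1)$ is independent of $\ell$. Consider the random walk
\[
\Sigma_n^*=\sum_{j=1}^n\big[\beta_1+\iota_j(\beta_2+\beta_3N_j^*)\big],
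\]
where the $\iota_j\sim\mathrm{Bernoulli}(p)$ and $N_j^*\sim\cN(0,1)$ are all independent. Let $\tau_k^*$ be the $k$-th time at which $\iota_j=1$. The increments of $(\tau_k^*,\Sigma^*_{\tau_k^*})$ are i.i.d.\ with the law just described.

Apply (T1) in dimension two to this walk and $\bar Z$, and in dimension one to $\Sigma^*$. Glue these couplings to \eqref{ZbarZ}. On one probability space we then have
\[
\tau_k-\tau_k^*=O(\log k),\qquad\Sigma_{\tau_k}-\Sigma^*_{\tau_k^*}=O(\log k),\qquad\Sigma_n^*=\mu n+\varsigma W_n+O(\log n),
\]
for some constants $\mu$ and $\varsigma>0$.

Let $\tau_k\le n<\tau_{k+1}$. Lemma \ref{LemCycle} and the Borel--Cantelli lemma give $\Sigma_n-\Sigma_{\tau_k}=O(\log n)$ and $n-\tau_k^*=O(\log n)$. For every fixed $M$, the Gaussian tail bound gives
\[
\sup_{|t-n|\le M\log n}|W_t-W_n|=O(\log n)\quad\text{a.s.}
\]
Hence $\Sigma_n=\mu n+\varsigma W_n+O(\log n)$. Undoing the grouping in threes and using Lemma \ref{LemGauss} gives the approximation for the original chain.

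Finally, the whole construction applies, with the same parameters, to the constant sequence $K_j=K_\infty$. It produces the same walk $\bar Z$, and thus the same $\mu$ and $\varsigma$. These are therefore the constants in the CLT for the homogeneous chain.
\end{proof}

\section{Proof of Theorem \ref{ThmWeak} (first-order weak error)}\label{SecProofWeak}
We use the domino decomposition of \citet{TT90}. A term-by-term bound would lose a factor $\log(1/\bar\eta)$, and with it the exact condition \eqref{cube}. We avoid this loss by identifying the leading terms with the error of a Riemann sum of a bounded holomorphic function.

\subsection{An estimate on short intervals}
We drop the superscript $z$.

\begin{lemma}\label{LemShort}
For each $\epsilon\in(0,a_0/4]$ there are $t_*\in(0,\eta^*]$ and $C,q>0$ such that the following holds. Let $a\in[a_1,a_0/4]$ and $|\re z|\le\kappa_0$, and let $\bar\eta\ge\eta_1\ge\dots\ge\eta_n>0$ have sum $t\le t_z=t_*/(1+|z|)$. Then
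\[
\|(Q_{\eta_1}\cdots Q_{\eta_n}-P_t)f\|_{a+\epsilon}\le C(1+|z|)^q\,\bar\eta\,t^{-1/2}\|f\|_a.
\]
\end{lemma}
\begin{proof}
Let $\|f\|_a\le1$. The operations used below are those of Lemmas \ref{LemLyap} and \ref{LemAnalytic}, the heat semigroup, multiplication by $e^{\eta zh}$ or by a function of polynomial growth, and composition with $x\mapsto x+rb(x)$, $r\le t_*$. Each raises the exponent of the weight by an amount that is as small as we wish when $t_*$ is small. Only a bounded number of them are composed, a product of the $Q_\eta$ counting as one by Lemma \ref{LemLyap}. So we can choose $t_*$ to keep the total increase below $\epsilon$. We do not display the exponents. We write $\cO(M)$ for a function or an operator whose weighted norm is at most $C(1+|z|)^CM$.

By Lemma \ref{LemAnalytic} and the two forms of $\cB$ in \eqref{defB},
\begin{equation}\label{PB}
P_w=\cO(1),\qquad\cB P_w=\cO(|w|^{-1/2}),\qquad P_w\cB=\cO(|w|^{-1/2}).
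\end{equation}

\underline{Step 1: a crude bound.} Put $D_\eta=Q_\eta-P_\eta$. We claim that
\begin{equation}\label{crude}
D_\eta=\cO(\eta).
\end{equation}
We have $|e^{zs}-1|\le|z||s|e^{\kappa_0|s|}$. By the Cauchy--Schwarz inequality and Lemma \ref{LemLyap}, setting $z=0$ therefore changes each of $Q_\eta$ and $P_\eta$ by $\cO(\eta)$. By Girsanov's theorem, the relative entropy of $Q^0_\eta(x,\cdot)$ with respect to $P^0_\eta(x,\cdot)$ is at most
\[
\frac12\int_0^\eta\E\big|\sigma^{-1}[b(x+sb(x)+\sigma B_s)-b(x)]\big|^2\dd s\le C\eta^2(1+|x|^2).
\]
The squared Hellinger distance is bounded by the relative entropy. Hence
\[
|(Q_\eta^0-P_\eta^0)f(x)|^2\le C\eta^2(1+|x|^2)\,(Q^0_\eta+P^0_\eta)(|f|^2)(x),
\]
and Lemma \ref{LemLyap} gives \eqref{crude}.

\underline{Step 2: an interior step.} Call a step $[s,s+\eta]$ interior if $s\ge\bar\eta$ and $t-s-\eta\ge\bar\eta$. On such a step the distances to $0$ and to $t$ each vary by a factor of at most $2$. Define
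\[
\Phi(w)=P_w\cB P_{t-w}f,\qquad u=P_{t-s-\eta}f,\qquad\psi=H_\eta u,\qquad\varrho=(t-s)^{-1/2}\ge1.
\]
We shall prove that
\begin{equation}\label{local}
P_sD_\eta u=\eta\Phi(s)-\int_s^{s+\eta}\Phi(r)\dd r+\cO(\eta^2s^{-1/2}\varrho).
\end{equation}

By Lemma \ref{LemAnalytic}, $\psi=\cO(1)$, $\nabla\psi=\cO(\varrho)$ and $\nabla^2\psi=\cO(\eta^{-1/2}\varrho)$. Taylor's formula for $Q_\eta u(x)=e^{\eta zh}\psi(x+\eta b)$ gives
\[
Q_\eta u=\psi+\eta\cB\psi+\int_0^\eta(\eta-r)\,b^\intercal\nabla^2\psi(x+rb)\,b\,\dd r+\cO(\eta^2\varrho),
\]
where $b$ and $h$ are evaluated at $x$. The vector field $F_r(x)=[b\cdot\nabla\psi(x+rb)]\,b$ is $\cO(\varrho)$. Since $\nabla b$ is bounded and $r\nabla^2\psi=\cO(\varrho)$, the chain rule gives, almost everywhere,
\[
b^\intercal\nabla^2\psi(x+rb)\,b=\dv F_r+\cO(\varrho).
\]
As $P_s\dv=\cO(s^{-1/2})$, we obtain
\begin{equation}\label{QH}
P_s(Q_\eta-H_\eta)u=\eta P_s\cB H_\eta u+\cO(\eta^2s^{-1/2}\varrho).
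\end{equation}
On the other hand, the first identity in \eqref{Duhamel} gives
\begin{equation}\label{PH}
P_s(P_\eta-H_\eta)u=\int_0^\eta P_{s+r}\cB H_{\eta-r}u\,\dd r.
\end{equation}
By the second identity in \eqref{Duhamel} and by \eqref{PB}, we have $(P_r-H_r)u=\cO(\eta\varrho)$ for $r\le\eta$. Using \eqref{PB} once more,
\[
P_{s+r}\cB H_{\eta-r}u=\Phi(s+r)+\cO(\eta s^{-1/2}\varrho),\qquad0\le r\le\eta.
\]
Inserting this in \eqref{QH} and \eqref{PH} and subtracting proves \eqref{local}.

\underline{Step 3: summation.} For $0\le l<n$ put
\[
\mathcal E_l\coloneqq\sum_{k=l+1}^nP_{t_{k-1}-t_l}D_{\eta_k}P_{t-t_k}f.
\]
We first bound $\mathcal E_0$. The steps that are not interior have total length at most $4\bar\eta$, so by \eqref{crude} they contribute $\cO(\bar\eta)$. The remainders in \eqref{local} also sum to $\cO(\bar\eta)$, because $\int_0^t[s(t-s)]^{-1/2}\dd s\le C$.

The function $\Phi$ is holomorphic in the open square with diagonal $[0,t]$. There, one of $|w|$ and $|t-w|$ is at least $t/2$, so \eqref{PB} gives $\Phi=\cO(t^{-1/2})$. By Cauchy's estimate,
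\[
\Phi''(s)=\cO\big(t^{-1/2}\min\{s,t-s\}^{-2}\big),\qquad0<s<t.
\]
On an interior step, the trapezoidal rule therefore yields
\[
\eta_k\Phi(t_{k-1})-\int_{t_{k-1}}^{t_k}\Phi=-\frac{\eta_k}2\big[\Phi(t_k)-\Phi(t_{k-1})\big]+\cO\big(\eta_k^3t^{-1/2}\min\{t_k,t-t_k\}^{-2}\big).
\]
The interior steps are consecutive and non-increasing. So summation by parts bounds the sum of the first terms on the right by $\cO(\bar\eta t^{-1/2})$. The second terms sum to $\cO(\bar\eta^2t^{-1/2}\int_{\bar\eta}^\infty s^{-2}\dd s)$, which is of the same order. Thus $\mathcal E_0=\cO(\bar\eta t^{-1/2})$. Applying this bound and \eqref{crude} to the steps after $l$ gives
\begin{equation}\label{El}
\mathcal E_l=\cO\big(\min\{\bar\eta(t-t_l)^{-1/2},\,t-t_l\}\big).
\end{equation}

\underline{Step 4: conclusion.} Write $\mathbf Q_k=Q_{\eta_1}\cdots Q_{\eta_k}$ and $\mathbf Q_0=\mathrm{Id}$. The domino decomposition reads
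\[
\mathbf Q_k-P_{t_k}=\sum_{l\le k}\mathbf Q_{l-1}D_{\eta_l}P_{t_k-t_l}.
\]
Substituting it into itself once gives
\[
(\mathbf Q_n-P_t)f=\mathcal E_0+\sum_{l=1}^{n-1}\mathbf Q_{l-1}D_{\eta_l}\mathcal E_l.
\]
By Lemma \ref{LemLyap}, \eqref{crude} and \eqref{El}, the last sum is $\cO(\bar\eta)$. Here we use the first bound in \eqref{El} when $t-t_l\ge\bar\eta$ and the second otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{ThmWeak}}
\begin{proof}
Put $a_*=a_0/4$ and $\epsilon=a_*(1-e^{-L_1/2})$. Take $t_*$ so that Lemmas \ref{LemAnalytic} and \ref{LemShort} hold for this $\epsilon$. If $\bar\eta>t_z/8$, the claim follows because both kernels have bounded norm by Lemma \ref{LemLyap}. So let $\bar\eta\le t_z/8$.

Let $t=\eta_1+\dots+\eta_n\in[3/4,5/4]$. Divide the steps into at most $C(1+|z|)$ consecutive groups, each of total length in $[t_z/4,t_z]$. Replace the scheme by the diffusion one group at a time. Each resulting term consists of the scheme over a time $s_1$, the difference estimated in Lemma \ref{LemShort}, and $P_{s_2}$, where $s_1+s_2\ge1/2$. By Lemmas \ref{LemLyap} and \ref{LemShort}, it takes the exponent $a_*$ to
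\[
(a_*e^{-L_1s_2}+\epsilon)e^{-L_1s_1}\le a_*,
\]
with norm at most $C(1+|z|)^q\bar\eta t_z^{-1/2}$. Summing gives the required bound, with a larger $q$ and with $P_t$ in place of $P_1$. Finally,
\[
P_t-P_1=P_{1-t_z/2}\big(P_{t_z/2+t-1}-P_{t_z/2}\big),\qquad|t-1|\le\bar\eta\le t_z/8.
\]
Cauchy's estimate in Lemma \ref{LemAnalytic}, followed by Lemma \ref{LemLyap}, gives $\|P_t-P_1\|_V\le C\bar\eta/t_z$.
\end{proof}

\appendix
\section{Proof of lemmas in Section \ref{SecTools}}\label{App}
\subsection{Proof of Lemma \ref{LemLyap}}
\begin{proof}
Choose $a_0$ and $\kappa_0$ such that
\[
2a_0\|\sigma\|^2\le\tfrac14L_1,\qquad2\kappa_0C_h\le\tfrac14L_1a_1e^{-2L_1},
\]
where $\|\sigma\|$ is the operator norm. For small $\eta$ we have $|x+\eta b(x)|^2\le(1-\frac32L_1\eta)|x|^2+C\eta$. For $a\le a_0$, Gaussian integration gives
\[
Q_\eta^0V_a(x)\le(1-2a\eta\|\sigma\|^2)^{-d/2}\exp\Big(\frac{a|x+\eta b(x)|^2}{1-2a\eta\|\sigma\|^2}\Big)\le e^{C\eta}V_{a(1-5L_1\eta/4)}(x).
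\]
Hence $e^{2\kappa_0\eta|h|}Q^0_\eta V_a\le e^{C\eta}V_{ae^{-L_1\eta}}$ for $a\in[a_1e^{-2L_1},a_0]$. Iterating proves the bound for the scheme. For the diffusion, It\^o's formula and the same choice of constants show that
\[
\exp\Big(ae^{-L_1(t-s)}|X_s|^2+2\kappa_0\int_0^s|h(X_r)|\dd r-Cs\Big),\qquad0\le s\le t,
\]
is a supermartingale when $C$ is large.
\end{proof}

\subsection{Proof of Lemma \ref{LemMinor}}
\begin{proof}
\underline{Proof of (a):} Interpolate the scheme by freezing its drift on each step. In both cases, the law of the path on $[0,t]$ has density
\[
Z=\exp\Big(\int_0^t\phi_s\cdot\dd B_s-\frac12\int_0^t|\phi_s|^2\dd s\Big)
\]
with respect to the law of $x+\sigma B$. Here $\phi$ is adapted and $|\phi_s|\le C(1+|x|+\sup_{s'\le s}|B_{s'}|)$.

Condition on $x+\sigma B_t=y$, where $|x|\le r$ and $|y|\le1$. Then $B$ is a Brownian bridge, whose drift at time $s$ has $L^2$ norm at most $C(t-s)^{-1/2}$. Thus the conditional expectation of $|\log Z|+|\zeta|$ is bounded by a constant $C_r$. With conditional probability at least $1/2$, we therefore have both $Z\ge e^{-2C_r}$ and $|\zeta|\le2C_r$. The density of $x+\sigma B_t$ is bounded below on the unit ball, and (a) follows.

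\underline{Proof of (b):} Suppose that $\int_0^1h(X_s)\dd s=F(X_0,X_1)$ a.s. Given $X_0,X_{1/3},X_{2/3},X_1$, the integrals over the three thirds of $[0,1]$ are independent and have a deterministic sum. So each is deterministic. By time homogeneity, each equals the same function $\psi$ of its two endpoints. The transition densities are positive, so
\[
\psi(x_0,x_1)+\psi(x_1,x_2)+\psi(x_2,x_3)=F(x_0,x_3)
\]
for a.e.\ $(x_0,x_1,x_2,x_3)$ with $|x_0|\le1$.

Fixing $x_0$ and $x_3$ shows that $\psi(x,y)=g_1(x)+g_2(y)$ a.e.\ on $\R^{2d}$. Substituting this back shows that $g_1+g_2$ is a.e.\ equal to a constant $c'$. For the stationary diffusion we get
\[
\int_0^{n/3}h(X_s)\dd s-nc'=g_2(X_{n/3})-g_2(X_0)\quad\text{a.s.}
\]
The right side is tight in $n$. This contradicts the CLT, since $\varsigma(h)>0$.
\end{proof}

\subsection{Proof of Lemma \ref{LemAnalytic}}
\begin{proof}
Denote the Gaussian kernel of $H_w$ also by $H_w(y)$. It is holomorphic in $w$, and for $|\arg w|\le\pi/4$,
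\begin{equation}\label{heat}
|H_w(y)|+|w|^{1/2}|\nabla H_w(y)|\le CH_{2|w|}(y).
\end{equation}
Consider the perturbation series
\begin{equation}\label{series}
\sum_{n\ge0}w^n\int_{\substack{s_0,\dots,s_n>0\\ s_0+\dots+s_n=1}}H_{ws_0}\cB H_{ws_1}\cdots\cB H_{ws_n}f\,\dd s_1\cdots\dd s_n.
\end{equation}
Expand each $\cB$ by the first form in \eqref{defB}, and let each derivative act on the heat kernel to its right. Put $R=1+\sup_{s\le4t_*}|x+\sigma B_s|$. By \eqref{heat}, Dirichlet's integral and $|w|(1+|z|)\le2t_*$, the terms with $k$ factors of order one and $l$ factors of order zero are bounded in total by
\[
\frac{C^{k+l+1}}{\Gamma(k/2+l+1)}\,\E\big[(t_*R^2)^{k/2+l}e^{aR^2}\big]\,\|f\|_a.
\]
The sum over $k$ and $l$ is at most $C\E e^{(a+Ct_*)R^2}\|f\|_a$. For small $t_*$ this is at most $CV_{a+\epsilon}(x)\|f\|_a$.

A gradient applied on the left of \eqref{series} acts on $H_{ws_0}$, which carries no other derivative. For a gradient applied to $f$, use the second form in \eqref{defB}, in which $\dv b$ is bounded, and let each derivative act on the heat kernel to its left. Then $H_{ws_n}$ is free to take the extra derivative. In both cases the bound acquires a factor $|w|^{-1/2}$, and $\Gamma(k/2+l+1)$ becomes $\Gamma(k/2+l+1/2)$. This proves the stated bounds for the series. Holomorphy follows by dominated convergence, and \eqref{Duhamel} by separating the last or the first factor $\cB$.

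It remains to identify \eqref{series} with $P_w^zf$ for real $w$. For smooth compactly supported $b,h,f$, this is the iterated Duhamel formula. In general, approximate $b$ locally uniformly and $h,f$ almost everywhere, with uniform growth bounds. The series converges by the bounds above. Write the Feynman--Kac expectation under the law of $x+\sigma B$ by Girsanov's theorem. Its integrand converges in probability and is bounded in $L^2$ when $t_*$ is small, so the expectation converges as well.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Athreya and Ney(1978)]{AN78} K.~B. Athreya and P.~Ney (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.} 245, 493--501.
\bibitem[Bashtova and Shashkin(2022)]{BS22} E.~Bashtova and A.~Shashkin (2022). Strong Gaussian approximation for cumulative processes. \emph{Stochastic Process. Appl.} 150.
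\bibitem[Berkes et al.(2014)]{BLW14} I.~Berkes, W.~Liu and W.~B. Wu (2014). Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42, 794--817.
\bibitem[Bhattacharya(1982)]{Bha82} R.~N. Bhattacharya (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 60, 185--201.
\bibitem[Erd\H{o}s and R\'enyi(1970)]{ER70} P.~Erd\H{o}s and A.~R\'enyi (1970). On a new law of large numbers. \emph{J. Analyse Math.} 23, 103--111.
\bibitem[Goldstein(1979)]{Gol79} S.~Goldstein (1979). Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46, 193--204.
\bibitem[Hafouta(2023)]{Haf23} Y.~Hafouta (2023). An almost sure invariance principle for some classes of non-stationary mixing sequences. \emph{Statist. Probab. Lett.} 193.
\bibitem[Hairer and Mattingly(2011)]{HM11} M.~Hairer and J.~C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.
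\bibitem[Honor\'e et al.(2020)]{HMP20} I.~Honor\'e, S.~Menozzi and G.~Pag\`es (2020). Non-asymptotic Gaussian estimates for the recursive approximation of the invariant measure of a diffusion. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56; arXiv:1605.08525.
\bibitem[Kakutani(1948)]{Kak48} S.~Kakutani (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 214--224.
\bibitem[Karmakar and Wu(2020)]{KW20} S.~Karmakar and W.~B. Wu (2020). Optimal Gaussian approximation for multiple time series. \emph{Statist. Sinica} 30, 1399--1417.
\bibitem[Koml\'os, Major and Tusn\'ady(1975, 1976)]{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131, and 34, 33--58.
\bibitem[Lamberton and Pag\`es(2002)]{LP02} D.~Lamberton and G.~Pag\`es (2002). Recursive computation of the invariant distribution of a diffusion. \emph{Bernoulli} 8, 367--405.
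\bibitem[Li et al.(2023)]{LWX} X.~Li, F.-Y. Wang and L.~Xu (2023). Unadjusted Langevin algorithms for SDEs with H\"older drift. arXiv:2310.00232.
\bibitem[Merlev\`ede and Rio(2015)]{MR15} F.~Merlev\`ede and E.~Rio (2015). Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.} 20, no.~14.
\bibitem[Nummelin(1978)]{Num78} E.~Nummelin (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.
\bibitem[Pag\`es and Panloup(2012)]{PP12} G.~Pag\`es and F.~Panloup (2012). Ergodic approximation of the distribution of a stationary diffusion: rate of convergence. \emph{Ann. Appl. Probab.} 22; arXiv:1009.0131.
\bibitem[Pag\`es and Panloup(2023)]{PP23} G.~Pag\`es and F.~Panloup (2023). Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds. \emph{Ann. Appl. Probab.} 33; arXiv:2012.14310.
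\bibitem[Pag\`es and Rey(2018)]{PR18} G.~Pag\`es and C.~Rey (2018). Discretization of the ergodic functional central limit theorem. arXiv:1801.05710.
\bibitem[Pardoux and Veretennikov(2001)]{PV01} E.~Pardoux and A.~Yu. Veretennikov (2001). On the Poisson equation and diffusion approximation. I. \emph{Ann. Probab.} 29, 1061--1085.
\bibitem[Pei and Xu(2025)]{PX25} Q.~Pei and L.~Xu (2025). Functional central limit theorem for Euler--Maruyama scheme with decreasing step sizes. arXiv:2511.04019.
\bibitem[Pengel and Bierkens(2024)]{PB24} A.~Pengel and J.~Bierkens (2024). Strong invariance principles for ergodic Markov processes. \emph{Electron. J. Stat.} 18.
\bibitem[Sakhanenko(1984)]{Sak84} A.~I. Sakhanenko (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. (Novosibirsk)} 3, 4--49.
\bibitem[Talay and Tubaro(1990)]{TT90} D.~Talay and L.~Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 483--509.
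\bibitem[Thorisson(2000)]{Tho00} H.~Thorisson (2000). \emph{Coupling, Stationarity, and Regeneration}. Springer.
\bibitem[Zaitsev(1998)]{Zai98} A.~Yu. Zaitsev (1998). Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.} 2, 41--108.
\end{thebibliography}
\end{document}
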